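# Strong Trajectory Approximation and Optimal Transport by Transformers of Fixed Size

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study the continuity equation of a continuous-time Transformer on the unit sphere of $\mathbb R^d$, $d\ge3$, with two attention heads and $d$ ReLU neurons. We prove that this control system, which has finitely many inputs, can reproduce both the trajectory and the velocity of any Lipschitz non-local continuity equation. A single control serves all initial densities in a given $L^1$-compact set. The measures are tracked in the $p$-Wasserstein distance at all times. The velocities are tracked in $L^p$ of the current measure at all times after an arbitrarily short initial interval, which cannot be removed. Consequently, a Transformer of this fixed size approximates every continuous map from such a set to the probability measures, and transports each input with nearly the optimal Benamou–Brenier action. For $p>1$, no ReLU Neural ODE of fixed size has this property.

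## I. INTRODUCTION

In the mean-field description of Transformers developed in [1], tokens are particles on the unit sphere $\mathcal S\subset\mathbb R^d$, depth is time, and the distribution of the tokens solves

$$\partial_t\mu_t+\nabla\cdot\big(F[\mu_t](t,x)\,\mu_t\big)=0. \tag{1}$$

Adu and Gharesifard [2] treat (1) as a control system with the velocity field

$$F[\mu](t,x)=\mathbf P_x\Big(W\sigma\big(V_1A_{B_1}[\mu](x)+V_2A_{B_2}[\mu](x)+b\big)\Big). \tag{2}$$

In this expression:

1) $\mathbf P_xy=y-\langle x,y\rangle x$ is the tangential projection, and $\sigma$ is the componentwise ReLU.

2) An attention head with query–key matrix $B$ returns
$$A_B[\mu](x)=\frac{\int e^{\langle Bx,y\rangle}\,y\,d\mu(y)}{\int e^{\langle Bx,y\rangle}\,d\mu(y)}. \tag{3}$$

3) The control inputs $W,V_k,B_k\in\mathbb R^{d\times d}$ and $b\in\mathbb R^d$ depend on time only.

We also consider the two-head version of the model in [3], which has one more input $R\in\mathbb R^{d\times d}$:

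$$F[\mu](t,x)=\mathbf P_x\Big(V_1A_{B_1}[\mu](x)+V_2A_{B_2}[\mu](x)+W\sigma(Rx+b)\Big). \tag{4}$$

The following question was posed in [2] for finite families.

**Problem 1.1:** Given a family of solutions of non-local continuity equations, is there one control for which (1) approximates, for every member, both the curve of measures and its velocity field?

The difficult part is the velocity. For Neural ODEs, curves of measures are tracked by switching rapidly between a few large fields [4]. The velocities then converge only weakly in time, and the kinetic energy need not converge to that of the target. Ruiz-Balet and Zuazua [5] ask how close neural flows can come to the dynamic optimal transport of [6]. Kinetic energy is also used as a penalty in training Transformers [7].

An affirmative answer to Problem 1.1 on a short horizon is stated in [2, Theorem 3.2]. Its proof applies the universal approximation theorem of [8] to the single block (2), whereas that theorem concerns compositions of arbitrarily many blocks. Proposition 3.3 below shows that the fields (2) are not dense when $\mu$ is uniform. Thus, with the prescribed initial measure, the velocity cannot in general be matched at $t=0$.

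We show that it can be matched after an arbitrarily short time, on any horizon, and for infinite families. The reason is that the measure in (3) can serve as an infinite-dimensional parameter. At negligible cost, the Transformer gathers its tokens into atoms and places a small fraction of the mass in positions that encode all future velocities. One head then reads these positions in turn as its temperature decreases, while the other supplies a reference point.

The closest earlier results concern the final state. Finitely many measures are matched in [3], and finitely many point clouds in [9]. Finitely many observables are controlled in [10]. Uniform approximation on compact sets of measures is proved in [11], [12] for discrete Transformers with perceptrons of unrestricted size; the sets allowed in [12] are more general than ours. In [13], a separate control field is added to the attention field. These works do not give strong approximation of velocities, or optimal action, at fixed size.

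Several of our tools have precedents. Clustering mass and moving atoms with ReLU fields follow [3], [5], and our thin moving fronts resemble the compression waves of [14]. Prefix tokens supplied from outside serve as a look-up table in [15], whereas here the system must build the table from its own input. Generating flows by products and conjugations is standard in ensemble control [16], and the Stone–Weierstrass theorem is applied to attention in [11].

Section II fixes the setting, Section III states the results, and Section IV proves them.

## II. PRELIMINARIES ON NON-LOCAL FLOWS ON THE SPHERE

Throughout, $d\ge3$, $1\le p<\infty$ and $T>0$. We write $e_1,\dots,e_d$ for the standard basis, $\omega$ for the uniform probability measure on $\mathcal S$, and $\mathcal P$ for the set of Borel probability measures on $\mathcal S$. The Wasserstein distance $\mathcal W_p$ is built on the geodesic distance, so

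$$\mathcal W_p(X_\#\nu,X'_\#\nu)\le\tfrac\pi2\|X-X'\|_{L^p(\nu)}.$$

All controls are piecewise constant, with finitely many pieces, and right-continuous. Derivatives at switching times are right derivatives.

For fixed $B$, the map (3) is Lipschitz in $(x,\mu)$ with respect to $\mathcal W_1$. Hence (1) is well posed, and its solution is $\mu_t=(X_t)_\#\mu_0$, where $X_t$ is the flow of $F[\mu_t](t,\cdot)$; see [17]. For a fixed control, we use two standard consequences:

- **(S1)** $X_t(x)$ and $\dot X_t(x)$ are Lipschitz in $(x,\mu_0)$, uniformly in $t$.
- **(S2)** The map $X\mapsto F[X_\#\nu](t,X)$ is Lipschitz in $L^p(\nu)$, uniformly in $t$ and $\nu$. By Gronwall's inequality, positions and velocities are therefore stable in $L^p(\nu)$ under small changes of the initial map and small errors in the equation.

Our targets are the following.

**Assumption 2.1:** The set $\mathcal K\subset\mathcal P$ consists of absolutely continuous measures whose densities form a nonempty compact subset of $L^1(\omega)$. The field $u:[0,T]\times\mathcal S\times\mathcal K\to\mathbb R^d$ is continuous, tangent to $\mathcal S$, and Lipschitz in $x$ uniformly in the other variables.

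For $\nu\in\mathcal K$, let $Y_t$ be the flow of $u(t,\cdot,\nu)$ and put $\nu_t=(Y_t)_\#\nu$. The finite families of [2], with distinct initial measures, correspond to finite $\mathcal K$. A Lipschitz non-local equation $\partial_t\nu_t+\nabla\cdot(\chi[\nu_t]\nu_t)=0$, started from every $\nu\in\mathcal K$, corresponds to $u(t,x,\nu)=\chi[\nu_t](t,x)$.

On $\mathcal K$, the $L^1$ and $\mathcal W_1$ topologies agree. Put
$$\bar\nu(E)=\sup_{\nu\in\mathcal K}\nu(E),\qquad \|X\|=\sup_{\nu\in\mathcal K}\|X\|_{L^p(\nu)},$$
where $X$ may itself depend on $\nu$. By uniform integrability, $\bar\nu(E)\to0$ as $\omega(E)\to0$. In particular, bounded pointwise convergence of maps independent of $\nu$ implies convergence in $\|\cdot\|$.

## III. MAIN RESULTS

**Theorem 3.1:** Let Assumption 2.1 hold, and let $F$ be given by (2) or by (4). For every $\epsilon>0$, there are $\tau\in(0,\min\{\epsilon,T\})$ and one piecewise constant control such that, for every $\nu\in\mathcal K$, the solution of (1) with $\mu_0=\nu$ satisfies

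$$\mathcal W_p(\mu_t,\nu_t)\le\epsilon,\qquad t\in[0,T], \tag{5}$$

$$\big\|F[\mu_t](t,\cdot)-u(t,\cdot,\nu)\big\|_{L^p(\mu_t)}\le\epsilon,\qquad t\in[\tau,T], \tag{6}$$

$$\big\|F[\mu_t](t,\cdot)\big\|_{L^p(\mu_t)}\le\epsilon,\qquad t\in[0,\tau). \tag{7}$$

Moreover, the token trajectories satisfy

$$\sup_{0\le t\le T}\|X_t-Y_t\|\le\epsilon,\qquad \sup_{\tau\le t\le T}\|\dot X_t-\dot Y_t\|\le\epsilon. \tag{8}$$

By (S1), the same control gives (5)–(7), with $2\epsilon$, for every $\mu_0$ sufficiently $\mathcal W_1$-close to $\nu$. This includes empirical measures of sufficiently many tokens.

The velocity error is measured where the tokens are, that is, against $\mu_t$. We make no claim about the Lebesgue norm used in [2]. We also give no bound on the size of the weights or on the number of switches.

**Corollary 3.2:** Let $\mathcal K$ be as in Assumption 2.1, let $\Gamma:\mathcal K\to\mathcal P$ be continuous, and let $\epsilon>0$. For either model, there is one control on $[0,1]$ such that, for every $\mu_0=\nu\in\mathcal K$,

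$$\mathcal W_p(\mu_1,\Gamma(\nu))\le\epsilon,\qquad \sup_{0\le t\le1}\|F[\mu_t](t,\cdot)\|_{L^p(\mu_t)}\le\mathcal W_p(\nu,\Gamma(\nu))+\epsilon. \tag{9}$$

Every solution of (1) obeys $\mathcal W_p(\mu_0,\mu_1)\le\int_0^1\|F\|_{L^p(\mu_t)}dt$. Hence, as $\epsilon\to0$, the action $\int_0^1\!\int|F|^p\,d\mu_t\,dt$ converges, uniformly on $\mathcal K$, to the Benamou–Brenier minimum $\mathcal W_p^p(\nu,\Gamma(\nu))$.

Both the initial interval and the attention are needed.

**Proposition 3.3:**

1) There are a smooth tangent field $u$ and $c>0$ such that $\|F[\omega]-u\|_{L^1(\omega)}\ge c$ for all values of the parameters in (2) and (4).

2) Let $p>1$, $k\in\mathbb N$ and $C>0$. There are $\epsilon>0$ and a measure $\nu^*\ne\omega$ with smooth positive density having the following property. Let $\mu_t$ start at $\omega$ and be transported by $f_t(x)=\mathbf P_x\mathcal N_t(x)$, where $\mathcal N_t$ is a piecewise constant family of ReLU networks with at most $k$ neurons. If $\mathcal W_1(\mu_1,\nu^*)\le\epsilon$, then
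$$\int_0^1\|f_t\|_{L^p(\mu_t)}\,dt\ge C\,\mathcal W_p(\omega,\nu^*).$$

## IV. PROOFS OF MAIN RESULTS

After two reductions, we construct the three phases of the control. The first splits the mass into heavy and light atoms (Subsection B). The second writes the target into the positions of the light atoms (Subsection D). The third reads it back (Subsection C). We treat reading before writing, because it determines what must be written. Subsection E assembles the phases, and Subsection F proves Proposition 3.3.

### A. Reducing the model and the target

We call a field *elementary* if it is a perceptron field

$$\mathbf P_x\big(W\sigma(Rx+b)\big), \tag{10}$$

or an attention field

$$\mathbf P_x\big(V_1A_{B_1}[\mu](x)+V_2A_{B_2}[\mu](x)\big) \tag{11}$$

for which the ranges of $V_1$ and $V_2$ lie in a common hyperplane. An elementary control applies finitely many such fields in succession. Real multiples of elementary fields are elementary.

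**Proposition 4.1:** For every elementary field $G$, each of the models (2) and (4) contains fields $F$ for which $\sup_{\mu\in\mathcal P}\|F[\mu]-G[\mu]\|_{L^p(\mu)}$ is arbitrarily small.

*Proof:* Only (2) needs an argument. For (11), choose $W$ whose range is the hyperplane and whose kernel contains $\mathbf 1=(1,\dots,1)$. Write $V_k=WV_k'$. With value matrices $V_k'$ and $b$ a large multiple of $\mathbf 1$, the argument of $\sigma$ is positive, and (2) equals (11).

For (10), take $V_1=R$, $V_2=0$ and $B_1=\beta I$. It suffices to show that $A_{\beta I}[\mu]\to\mathrm{id}$ in $L^p(\mu)$ as $\beta\to\infty$, uniformly in $\mu$. Partition $\mathcal S$ into $n$ sets of diameter at most $\eta$. Those of mass less than $\eta/n$ have total mass at most $\eta$. The attention weights are proportional to $e^{-\beta|x-y|^2/2}$, so on the remaining sets
$$|A_{\beta I}[\mu](x)-x|\le2\eta+2n\eta^{-1}e^{-3\beta\eta^2/2}.$$
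Let $\beta\to\infty$ and then $\eta\to0$. ■

Next we adapt the target to the rank restriction in (11), and we create two equilibria.

**Proposition 4.2:** For every $\epsilon'>0$, there is a field

$$\tilde u(t,x,\mu)=\mathbf P_x\Pi(t)\,v(t,x,\mu),\qquad \mu\in\mathcal P, \tag{12}$$

whose flows $\tilde Y_t$, for $\mu=\nu\in\mathcal K$, satisfy $\sup_t\|\dot{\tilde Y}_t-\dot Y_t\|\le\epsilon'$. Here $\Pi(t)$ is a piecewise constant orthogonal projection onto a hyperplane. The field $v$ is bounded, tangent, uniformly Lipschitz in $x$, and zero at $x=\pm e_1$. It is uniformly continuous in $(t,x,\mu)$ on each interval where $\Pi$ is constant.

*Proof:* We modify $u$ three times, each time changing $\dot Y_t$ arbitrarily little in $\sup_t\|\cdot\|$. At each stage, $u$ denotes the current field and $M>0$ a bound for it. The maps $Y_t^{-1}$ are Lipschitz, uniformly in $t$ and $\nu$.

First, replace $u$ by $\sum_\alpha\psi_\alpha(\mu)u(t,x,\nu_\alpha)$. The finitely many $\psi_\alpha\ge0$ are continuous on $\mathcal P$, are supported in small balls around points $\nu_\alpha\in\mathcal K$, and sum to one on $\mathcal K$. The change is uniformly small on $\mathcal K$, so Gronwall's inequality applies.

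Second, multiply $u$ by a smooth cutoff with values in $[0,1]$ that vanishes at $\pm e_1$ and equals one outside their $\kappa$-neighborhood. A trajectory entering this neighborhood is within $(1+M)\kappa$ of $\pm e_1$ at some time in $\kappa\mathbb Z\cap[0,T]$. The initial points of such trajectories have $\omega$-measure $O(\kappa^{d-2})$, which tends to zero because $d\ge3$. All other trajectories are unchanged, and all speeds remain at most $M$.

Third, choose unit vectors $a_1,\dots,a_n$, any $d$ of which are independent. By compactness, there is $\kappa'>0$ such that each $x\in\mathcal S$ satisfies $|\langle x,a_i\rangle|<2\kappa'$ for at most $d-1$ indices. Let $a(t)$ cycle through the $a_i$ with equal durations, with a period that divides $T$ and is at most $\kappa'/M$. Along any curve $x(t)$ of speed at most $M$, we then have $|\langle x(t),a(t)\rangle|\ge\kappa'$ outside a set of times of measure at most $(d-1)T/n$.

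Put $\Pi=I-aa^\top$. On the tangent space at $x$, the operator $H=\mathbf P_x\Pi$ is symmetric, with eigenvalues $1$ and $\langle x,a\rangle^2$. Set $v=(H+\eta I)^{-1}u$. Then $|\tilde u|\le M$ and

$$|\tilde u-u|\le\frac{M\eta}{\eta+\langle x,a(t)\rangle^2}.$$

For small $\eta$, Gronwall's inequality gives $|\tilde Y_t-Y_t|\le C/n$, with $C$ independent of $n$. At time $t$, exclude the initial points with $|\langle Y_t,a(t)\rangle|\le2C/n$, a set of $\omega$-measure $O(1/n)$. For all other initial points,
$$|\dot{\tilde Y}_t-\dot Y_t|\le\mathrm{Lip}(u)\,C/n+M\eta n^2/C^2.$$
Choose $n$ large and then $\eta$ small. ■

### B. Splitting the mass into atoms at small cost

In this subsection, $X,X':\mathcal S\to\mathcal S$ are Borel maps independent of $\nu$. A perceptron control with flow $\Phi_t$, $0\le t\le t_*$, has *length* $\int_0^{t_*}\|\partial_t\Phi_t\circ X\|\,dt$ from $X$. Let $D(X,X')$ be the infimum of all $\ell$ such that perceptron controls of length at most $\ell$ steer $X$ arbitrarily close to $X'$ in $\|\cdot\|$.

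Clearly $\|X-X'\|\le D(X,X')$, and $D$ is lower semicontinuous in $X'$. It also satisfies the triangle inequality: fix the second control first, and then make the first one accurate enough.

**Proposition 4.3:** For every $\ell>0$, there is a Borel map $q$ with finitely many values $c_1,\dots,c_N\in\mathcal S\setminus\{\pm e_1\}$ and the following property. Given finitely many points $z_a\in\mathcal S$ and numbers $\theta_a>0$ with $\sum_a\theta_a\le1$, there are disjoint Borel sets $E_a$ such that
$$\theta_a/2\le\nu(E_a)\le2\theta_a\quad\text{for all }\nu\in\mathcal K,$$
and such that the map $Z$ equal to $z_a$ on $E_a$ and to $q$ elsewhere satisfies

$$D(\mathrm{id},Z)\le\ell+\pi N\sum_a(2\theta_a)^{1/p}. \tag{13}$$

*Proof:* *Step 1: moving one atom.* Suppose that $X$ has finitely many values, and that $X'$ is obtained by changing one value $z$ to $z'$. We claim that

$$D(X,X')\le\operatorname{dist}(z,z')\,\bar\nu(X^{-1}(z))^{1/p}. \tag{14}$$

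Since $d\ge3$, there are points $z''\ne-z$ arbitrarily close to $z'$ such that the shortest arc from $z$ to $z''$ meets no other value of $X$. Fields $\sigma(\langle a,x\rangle-c)\mathbf P_xz''$, supported in small caps along the arc, move this atom along it and fix the others. Lower semicontinuity gives (14).

*Step 2: sweeping an interval.* Given $[\alpha,\alpha']$, put $\eta=(\alpha'-\alpha)/n$. For $k=0,\dots,n-3$, let $G_k$ be the symmetric tent function of height $3$ on $[\alpha+k\eta,\alpha+(k+3)\eta]$. Solve $\dot s=\gamma(t)G_k(s)$ for a time $\eta$ for each $k$ in turn. Points outside $(\alpha,\alpha')$ do not move.

Suppose that $\gamma\ge1/2$. Since $G_k\ge2$ on the middle third of its support, stage $k$ takes every $s\ge\alpha+(k+1)\eta$ to a point $s\ge\alpha+(k+2)\eta$. Thus $[\alpha+\eta,\alpha']$ is sent into $[\alpha'-\eta,\alpha']$.

Suppose instead that $\gamma\le0$. A point then cannot cross the left endpoint of the first support containing it, so it moves by at most $3\eta$.

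As $n\to\infty$, the sweep therefore collapses $(\alpha,\alpha')$ onto $\alpha'$ in the first case and tends to the identity in the second. Its duration is at most $\alpha'-\alpha$. Each tent has the form $G(s)=\sum_{l=1}^3\gamma_l\sigma(s-s_l)$, with $\sum_l\gamma_l=\sum_l\gamma_ls_l=0$.

*Step 3: rounding to a grid.* Let $1/\kappa\ge2$ be an integer. Sweep $[-\kappa,\kappa]$ with the perceptron fields $G(x_d)\mathbf P_xe_d$, for which $\dot x_d=(1-x_d^2)G(x_d)$. The limit map $q_0$ sends the band $|x_d|<\kappa$ along meridians onto $x_d=\kappa$, and $D(\mathrm{id},q_0)\le6\kappa$.

On each open hemisphere, use the coordinates $\xi_i=x_i/x_d$, $i<d$. The functions $\xi_i\circ q_0$ are bounded by $1/\kappa$, and their level sets are $\omega$-null because $d\ge3$. Hence

$$\varpi(h):=12(d-1)\kappa^{-1}\sup_{i,s}\bar\nu\big(\{s\le\xi_i\circ q_0\le s+h\}\big)^{1/p}$$

decreases to zero with $h$. For $h\in\{2^{-n}:n\in\mathbb N\}$, define $q_h$ by rounding each coordinate $\xi_i$ of $q_0$ up to $h\mathbb Z$, in the same hemisphere. This map has finitely many values, and none lies on $x_d=0$. We claim that

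$$D(q_{h'},q_h)\le\varpi(h)\qquad\text{for }h'=0\text{ and for dyadic }h'<h. \tag{15}$$

For a tent $G$, we have $\sum_l\gamma_l\sigma(x_i-s_lx_d)=|x_d|G(\xi_i)$. Thus $\pm|x_d|G(\xi_i)\mathbf P_xe_i$ is a perceptron field of norm at most $3$. It gives
$$\dot\xi_i=\pm\operatorname{sgn}(x_d)G(\xi_i),\qquad \dot\xi_j=0\quad(j\ne i).$$
Two sweeps, one for each sign, collapse the strip $s<\xi_i<s+h$, $s\in h\mathbb Z$, in both hemispheres. Only points with $s<\xi_i\circ q_0<s+h$ move. The cost is therefore at most $6h$ times the $p$-th root of the $\bar\nu$-measure of that set. Summing over the $2(d-1)/(\kappa h)$ strips proves (15).

Fix $\kappa$ and $h$ with $6\kappa+2\varpi(h)\le\ell$, and put $q=q_h$.

*Step 4: the sets $E_a$.* For a density $f$ from $\mathcal K$, the martingale $\mathbb E_\omega[f\mid q_{h'}]$ converges in $L^1$ as $h'\to0$. The convergence is uniform in $f$ by compactness. Choose $h_1<h$ such that all terms with $h'\le h_1$ are within $\min_a\theta_a/4$ of each other.

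The level sets of $q_{h'}$ have uniformly small $\omega$-measure when $h'$ is small. We can thus fix $h'<h_1$ and choose disjoint unions $E_a$ of these level sets such that $E_a$ fills a fraction between $3\theta_a/4$ and $\theta_a$ of every non-null level set of $q_{h_1}$. Then $\theta_a/2\le\nu(E_a)\le5\theta_a/4$ on $\mathcal K$.

We have $D(\mathrm{id},q_{h'})\le6\kappa+\varpi(h)$. By (15), for every $\eta>0$, a control of length at most $\varpi(h)+\eta$ takes $q_{h'}$ to a map $X$ with $\|X-q\|\le\eta$. Flows are injective, so $X$ has the same level sets as $q_{h'}$. Group these by the value $c_j$ of $q$ and by the set $E_a$ containing them, if any.

For each group, choose a point within $\eta$ of $c_j$. Take these points distinct from each other, from all $c_j$ and $z_a$, and from the values of $X$. By (14), moving one atom to the point of its group costs at most $\pi\eta$. Finally, move each group to its value under $Z$. This costs at most $\pi(2\theta_a)^{1/p}$ for each of the at most $N$ groups in $E_a$, and at most $\pi\eta$ for every other group. The number of moves does not depend on $\eta$, so letting $\eta\to0$ gives (13). ■

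### C. Reading velocities from light atoms

Fix $\tilde u$ as in (12), a time $\tau\in(0,T)$, distinct points $c_1,\dots,c_N\ne\pm e_1$, and $\eta>0$. Let $\Delta$ be the simplex of probability vectors $m\in\mathbb R^N$, and put $\mu^m=\sum_jm_j\delta_{c_j}$. Fix a skew-symmetric matrix $U$ of norm one whose kernel is contained in $\mathbb Re_1$.

We first study an idealized system of $N$ clusters. Cluster $j$ has a heavy atom $y_{j0}$ and light atoms $y_{j1},\dots,y_{jL}$. For a partition $\tau=t_1<\dots<t_{L+1}=T$ containing the switching times of $\Pi$ in $(\tau,T)$, the equations on $[t_k,t_{k+1})$ are

$$\dot y_{jl}=\mathbf P_{y_{jl}}w_j,\qquad w_j=\Pi(t)\Big(\frac{y_{jk}-y_{j0}}{r_k}-\lambda Uy_{j0}\Big),\qquad 0\le l\le L. \tag{16}$$

**Proposition 4.4:** There are such a partition, numbers $\lambda,r_k>0$ and $\rho\in(0,1)$, and continuous maps $\zeta_{jl}:\Delta\to\mathcal S$ with $\zeta_{j0}\equiv c_j$, for which the solutions of (16) with $y_{jl}(\tau)=\zeta_{jl}(m)$, $m\in\Delta$, have the following properties.

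1) For all $j,l,t$, we have $|\dot y_{jl}-\tilde u(t,y_{jl},\mu^m)|\le\eta$.

2) Let $t\in[t_k,t_{k+1}]$, and let $z$ be any atom of cluster $j$. Among the heavy atoms, $\langle z,\cdot\rangle$ has a strict maximum at $y_{j0}$. Among all $y_{il}$ with $l\le k$, $\langle(I+\rho U)z,\cdot\rangle$ has a strict maximum at $y_{jk}$.

3) For $l\ge1$, the set $\zeta_{jl}(\Delta)$ lies in an open annulus $O_{jl}$ centered at $c_j$. The annuli are pairwise disjoint and contain no $c_i$.

*Proof:* Let $\bar x_j$ solve $\dot x=\tilde u(t,x,\mu^m)$ with $\bar x_j(\tau)=c_j$. These curves meet neither each other nor the equilibria $\pm e_1$. By compactness, there is $\kappa\in(0,1)$ such that $|\bar x_i-\bar x_j|\ge3\kappa$ for $i\neq j$ and $|U\bar x_j|\ge3\kappa$, for all $t$ and $m$. With $M=\sup|v|$, set
$$\lambda=(M+2)/\kappa,\qquad \rho=\kappa^2/4.$$
Take a partition of small mesh $h$, and put $r_k=r^{L+1-k}$ with $r$ small. The constants below do not depend on $h$, $r$ or $m$.

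Fix $j$, and write $x=y_{j0}$, $y_l=y_{jl}$ and $w=w_j$. We construct the solution one interval at a time, starting from $x(\tau)=c_j$. Once $x(t_k)$ is known, let $y_k(t_k)$ be the normalization of
$$x+r_k\big(\lambda Ux+v(t_k,x,\mu^m)\big),\qquad x=x(t_k).$$
The equations for $(x,y_k)$ on $[t_k,t_{k+1}]$ are closed, and they determine $w$ there. When $w$ is known on $[\tau,T]$, extend each $y_k$ forward and backward by $\dot y_k=\mathbf P_{y_k}w$. This solves (16), and $\zeta_{jk}(m):=y_k(\tau)$ is continuous in $m$.

On $[t_k,t_{k+1}]$, put $s=(y_k-x)/r_k$ and $g=s-\lambda Ux$, so that $w=\Pi g$. Since $|\mathbf P_yw-\mathbf P_xw|\le2|w||y-x|$, we have
$$|\dot g|\le2|g|(|g|+\lambda)+\lambda|g|.$$
Both $Ux$ and $v$ are tangent, so $g(t_k)=v(t_k,x(t_k),\mu^m)+O(r)$. Hence $g(t)=g(t_k)+O(h)$ and $|g|\le M+1$ when $h$ and $r$ are small. It follows that $\dot x-\tilde u(t,x,\mu^m)\to0$ uniformly as $h,r\to0$.

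By Gronwall's inequality, we may assume that $|x-\bar x_j|\le\kappa$. The heavy atoms are then at least $\kappa$ apart, and $|Ux|\ge\kappa$. The choice of $\lambda$ gives
$$1\le|s|\le\lambda+M+1,\qquad \langle s,Ux\rangle\ge\kappa.$$
Since $|y_l-x|$ changes at a relative rate of at most $2(M+1)$, there is $C_0$ such that

$$r_l/C_0\le|y_l-x|\le C_0r_l\qquad\text{on }[\tau,T],\quad l\ge1. \tag{17}$$

For small $h$ and $r$, this proves 1) and the first part of 2). It also proves 3), with $O_{jl}=\{z:r_l/(2C_0)<|z-c_j|<2C_0r_l\}$.

For the second part of 2), use $|z-x|=O(r)$ and $\langle x,y_l-x\rangle=-|y_l-x|^2/2$ to obtain
$$\langle(I+\rho U)z,\,y_l-x\rangle=\rho\langle Ux,y_l-x\rangle+O(r\,r_l),\qquad l\ge1.$$
This is at least $r_k(\rho\kappa-O(r))$ for $l=k$, and it is $O(r\,r_k)$ for $l<k$. Thus $y_k$ has a higher score than $x,y_1,\dots,y_{k-1}$. The score of $x$ is $1+O(r)$, while every atom of another cluster scores at most $1-\kappa^2/2+\rho+O(r)$. ■

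Softmax attention implements (16) when the masses of the light atoms decrease fast enough. On $[t_k,t_{k+1})$, we use the elementary field

$$\mathbf P_z\Pi(t)\Big(r_k^{-1}A_{\beta_k(I+\rho U)}[\mu](z)-(r_k^{-1}I+\lambda U)A_{\beta_0I}[\mu](z)\Big). \tag{18}$$

**Proposition 4.5:** Fix the data of Proposition 4.4 and $\theta_0>0$. There is $\delta>0$ such that, for every $\theta_*>0$, one can choose $\theta_1,\dots,\theta_L\in(0,\theta_*)$ and $\beta_0,\dots,\beta_L>0$ with the following property. Let $\mu_\tau=\sum_{j,l}m_{jl}\delta_{z_{jl}}\in\mathcal P$ satisfy

$$m_{j0}\ge\theta_0/2,\qquad\theta_l/2\le m_{jl}\le2\theta_l\quad(l\ge1), \tag{19}$$

and suppose that $\max_{j,l}|z_{jl}-\zeta_{jl}(m)|\le\delta$ for some $m\in\Delta$. Then, under (18), all atoms satisfy $|\dot z_{jl}-\tilde u(t,z_{jl},\mu^m)|\le2\eta$ on $[\tau,T]$.

*Proof:* By compactness, there is $\gamma>0$ such that the maxima in Proposition 4.4 persist, with a gap of at least $\gamma$, for all configurations within $\gamma$ of the ideal one. Put
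$$\varepsilon_k=\frac4{\theta_k}\Big(e^{-\gamma\beta_k}+2Ne^{4\beta_k}\sum_{l>k}\theta_l\Big),\qquad0\le k\le L.$$
In such a configuration, for $t\in[t_k,t_{k+1}]$ and $z$ in cluster $j$,
$$|A_{\beta_0I}[\mu](z)-z_{j0}|\le\varepsilon_0,\qquad|A_{\beta_k(I+\rho U)}[\mu](z)-z_{jk}|\le\varepsilon_k.$$
To see this, compare each attention weight with that of the selected atom. The first term in $\varepsilon_k$ bounds the other atoms of index at most $k$, by the gap. The second bounds the atoms of higher index, since all scores lie in $[-2,2]$.

Choose the parameters in the order $\beta_0,\theta_1,\beta_1,\dots,\theta_L,\beta_L$. This makes all $\varepsilon_k$ as small as desired, with $\theta_l<\theta_*$. As long as the configuration is within $\gamma$ of the ideal one, it then solves (16) up to an arbitrarily small error.

The Lipschitz constant of (16) does not depend on the $\theta_l$ or the $\beta_l$. By Gronwall's inequality, a sufficiently small $\delta$, independent of $\theta_*$, and sufficiently small $\varepsilon_k$ keep the positions within $\gamma/2$ and the velocities within $\eta$ of the ideal ones up to time $T$, and we may require the same of the residuals $\dot z_{jl}-\tilde u(t,z_{jl},\mu^m)$. ■

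### D. Writing the target into the light atoms

One control must place the light atoms at the positions $\zeta_{jl}(m)$ for every $m$, while hardly moving the heavy atoms. For an elementary control on $[0,t_*]$, let $\Phi_t(\cdot,m)$ be the flow on all of $\mathcal S$ associated with the initial measure $\mu^m$. We call the control *closed* if $\Phi_{t_*}(c_j,m)=c_j$ for all $j$ and $m$. Its *cost* is
$$\int_0^{t_*}\max_{j,m}|\partial_t\Phi_t(c_j,m)|\,dt.$$

**Proposition 4.6:** Fix $m^*\in\Delta$. For every $\delta'>0$, there is a closed control of cost at most $\delta'$ such that
$$|\Phi_{t_*}(\zeta_{jl}(m^*),m)-\zeta_{jl}(m)|\le\delta'\qquad\text{for all }j,l,m.$$

*Proof:* Let $\mathcal G$ be the set of uniform limits on $\mathcal S\times\Delta$ of final maps of closed controls whose costs tend to zero. It is closed under uniform limits. It is also closed under composition, because closed controls restore $\mu^m$.

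Let $\mathcal L$ be the set of continuous tangent fields $f(z,m)$, uniformly Lipschitz in $z$, whose flows $e^{tf}$ belong to $\mathcal G$ for all real $t$. By the Lie–Trotter formula, $\mathcal L$ is a vector space.

*Step 1: fields independent of $m$.* Let $f$ be a smooth field vanishing near the $c_j$. Average it against the normalized kernel $\sigma(\langle a,z\rangle-c)$, with $c$ close to one, and take Riemann sums. This approximates $f$ uniformly by sums of fields $\sigma(\langle a,z\rangle-c)\mathbf P_zw$. By Gronwall's inequality and the Lie–Trotter formula, $e^{tf}$ is a uniform limit of final maps of perceptron controls. These controls can be taken to vanish on a neighborhood of the $c_j$ that depends only on the support of $f$.

*Step 2: translations depending on $m$.* Take a smooth chart $s\in\mathbb R^{d-1}$ with image in one annulus. Let $z_0$ be its origin and $w$ its first coordinate vector at $z_0$. Let $\mathcal B$ be the linear span of the functions $m\mapsto\langle a,A_B[\mu^m](z_0)\rangle$. We claim that, for $g\in\mathcal B$ and every smooth compactly supported field $f$ in the chart,

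$$f\big(s+g(m)e_1\big)\in\mathcal L. \tag{20}$$

Write $g(m)=\sum_i\langle a_i,A_{B_i}[\mu^m](z_0)\rangle$. Apply the elementary fields $\langle a_i,A_{B_i}[\mu](z)\rangle\mathbf P_zw$ in succession, each for a time $\alpha$, and call the final map $\Psi_\alpha$. Uniformly in $m$ and for bounded $s$,
$$\Psi_\alpha^{\pm1}(\alpha s)=\alpha\big(s\pm g(m)e_1\big)+O(\alpha^2).$$

Choose $R_0$ such that $|g|\le R_0$ and $f$ is supported in $|s|\le R_0$. Let $H_\alpha$ be the flow, for the time $\log(1/\alpha)$, of a fixed smooth compactly supported field equal to $-s$ on $|s|\le8R_0$. Then $\Theta_\alpha=H_\alpha^{-1}\Psi_\alpha H_\alpha$ satisfies $\Theta_\alpha^{\pm1}(s)\to s\pm g(m)e_1$ uniformly on $|s|\le5R_0$. The map
$$\Theta_\alpha^{-1}e^{tf}\Theta_\alpha=H_\alpha^{-1}\,\Psi_\alpha^{-1}\,\big(H_\alpha e^{tf}H_\alpha^{-1}\big)\,\Psi_\alpha\,H_\alpha$$
is the identity outside $|s|\le3R_0$ for small $\alpha$. It therefore converges, uniformly on $\mathcal S\times\Delta$, to the flow of the field in (20).

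By Step 1, the factors other than $\Psi_\alpha^{\pm1}$ can be approximated by perceptron controls vanishing on a neighborhood of the $c_j$ that is independent of $\alpha$. For small $\alpha$, the points $\Psi_\alpha(c_j)$ lie in that neighborhood, so the middle factor does not move the measure. The opposite attention fields, applied in reverse order, then produce exactly $\Psi_\alpha^{-1}$. The resulting control is closed and has cost $O(\alpha)$. This proves (20).

*Step 3: density.* The vector $A_B[\mu^m](z_0)$ is the gradient of $\xi\mapsto\log\sum_jm_je^{\langle\xi,c_j\rangle}$ at the arbitrary point $\xi=Bz_0$. This function vanishes at zero and determines $m$, so $\mathcal B$ separates the points of $\Delta$. By the Stone–Weierstrass theorem, the functions $e^g$, $g\in\mathcal B$, span a dense subspace of $C(\Delta)$.

Identify $O_{jl}$ with $\mathbb R\times\mathbb S^{d-2}$ so that $\zeta_{jl}(\Delta)$ lies in the interior of $Q=[-1,1]\times\mathbb S^{d-2}$. In a product chart $s=(s_1,s')$, take
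$$f(s)=\psi(s_1)e^{ns_1}f_0(s'),\qquad n\in\{1,2,\dots\}.$$
Here $f_0$ is a smooth compactly supported vector function, and $\psi$ is a cutoff equal to one on a large interval. Applying (20) with $g/n$ gives an element of $\mathcal L$ that equals $e^{g(m)}e^{ns_1}f_0(s')$ for $|s_1|\le1$.

The functions $e^{ns_1}$ span a dense subspace of $C[-1,1]$. Using a partition of unity on $\mathbb S^{d-2}$, we conclude that every continuous tangent field on $Q\times\Delta$ is a uniform limit there of elements of $\mathcal L$ supported in $O_{jl}$.

*Step 4: moving the atom.* Subdivide the path $t\mapsto\zeta_{jl}((1-t)m^*+tm)$, $0\le t\le1$, finely and uniformly in $m$. Consecutive points are then joined by short arcs in a fixed compact subset of the interior of $Q$. Each arc is traversed in unit time by a rotation field $\Omega(m)z$, with $\Omega$ continuous in $m$.

Approximate these fields as in Step 3. By Gronwall's inequality, the composition of the resulting flows takes $\zeta_{jl}(m^*)$ arbitrarily close to $\zeta_{jl}(m)$. It belongs to $\mathcal G$ and is the identity outside $O_{jl}$. The annuli are disjoint, so we may compose these maps over all $j$ and $l\ge1$, and approximate the result by a closed control of small cost. ■

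### E. Assembling the control

*Proof of Theorem 3.1:* Fix $\epsilon'>0$, and let $\tilde u$ be given by Proposition 4.2. Let $\eta>0$ and $0<\tau<\min\{\eta,\epsilon,T\}$. Choose $\ell\in(0,\eta\tau)$ such that $\mathcal W_1(\mu,\mu')\le\ell$ implies $|\tilde u(t,x,\mu)-\tilde u(t,x,\mu')|\le\eta$. The remaining choices are made in the following order.

1) Apply Proposition 4.3 with $\ell/8$ to obtain $q$ and $c_1,\dots,c_N$. Fix $0<\theta_0\le1/(2N)$ with $\pi N^2(2\theta_0)^{1/p}\le\ell/8$.

2) Apply Proposition 4.4, and take $\delta$ from Proposition 4.5.

3) Fix a writing control from Proposition 4.6, with $\delta'=\min\{\delta/2,\ell/8\}$.

4) For a small $\theta_*$, take $\theta_l$ and $\beta_l$ from Proposition 4.5. Let $Z$ be given by Proposition 4.3 for the points $\zeta_{jl}(m^*)$ and the numbers $\theta_l$, where $1\le j\le N$ and $0\le l\le L$.

For small $\theta_*$, these numbers sum to at most one, and (13) gives $D(\mathrm{id},Z)<3\ell/8$. For each $\nu\in\mathcal K$, the masses $m_{jl}$ of $Z_\#\nu$ satisfy (19). Put $m_j=\sum_lm_{jl}$. Then $\mathcal W_1(Z_\#\nu,\mu^m)=O(\theta_*)$, and hence $\mathcal W_1(\nu,\mu^m)\le\ell$ for small $\theta_*$.

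Start from the map $Z$ and apply the writing control, which was fixed before $\theta_*$. By (S1), each atom ends within $\delta/2+O(\theta_*)$ of $\zeta_{jl}(m)$. The length $\int\|\dot X_t\|\,dt$ of this phase is at most $\ell/8+O(\theta_*^{1/p})$, since the light atoms have bounded speed and total mass $O(\theta_*)$. Fix $\theta_*$ so that these two bounds are less than $\delta$ and $\ell/4$, respectively.

Now apply (18) on $[\tau,T]$. By Proposition 4.5 and the choice of $\ell$,
$$\|\dot X_t-\tilde u(t,X_t,\nu)\|\le3\eta,\qquad t\in[\tau,T].$$

With these two phases fixed, choose a perceptron control of length less than $3\ell/8$ that steers $\mathrm{id}$ close to $Z$. By (S2), it can be chosen so that splitting and writing have total length less than $\ell$, and the last estimate holds with $4\eta$.

The speed $\|\dot X_t\|$ during splitting and writing is piecewise Lipschitz, and its integral is less than $\eta\tau$. It is therefore bounded by a positive step function $\varsigma$ with integral $\eta\tau$. Use $\eta^{-1}\int_0^t\varsigma$ as the new time variable. This multiplies the fields by piecewise constant factors and fits both phases into $[0,\tau)$, with speed at most $\eta$.

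Finally, replace the elementary fields by fields of the model, using Proposition 4.1 and (S2). We obtain a solution of (1), with $X_0=\mathrm{id}$, such that
$$\|\dot X_t\|\le2\eta\ \text{ on }[0,\tau),\qquad\|\dot X_t-\tilde u(t,X_t,\nu)\|\le5\eta\ \text{ on }[\tau,T].$$
Since $\tau<\eta$, Gronwall's inequality gives $\|X_t-\tilde Y_t\|\le C\eta$ on $[0,T]$ and $\|\dot X_t-\dot{\tilde Y}_t\|\le C\eta$ on $[\tau,T]$. The constant $C$ depends only on $\tilde u$ and $T$.

Choosing first $\epsilon'$ and then $\eta$ makes the left sides of (7) and (8) arbitrarily small. This gives (5). It also gives (6), whose left side is at most $\|\dot X_t-\dot Y_t\|+\mathrm{Lip}(u)\|X_t-Y_t\|$. ■

*Proof of Corollary 3.2:* Put $c(\nu)=\mathcal W_p(\nu,\Gamma(\nu))$, and fix $\eta>0$. Choose a finite continuous partition of unity $\psi_\alpha$ on $\mathcal K$ and points $\nu_\alpha\in\mathcal K$ such that $\psi_\alpha(\nu)>0$ implies
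$$\|\nu-\nu_\alpha\|_{L^1}\le\eta,\qquad\mathcal W_p(\Gamma(\nu),\Gamma(\nu_\alpha))\le\eta,\qquad|c(\nu)-c(\nu_\alpha)|\le\eta.$$

Let $\gamma^\alpha$ be a random minimizing geodesic on $[0,1]$, of constant speed, whose endpoints optimally couple $\nu_\alpha$ and $\Gamma(\nu_\alpha)$. Let $\mathsf R$ be an independent random rotation with a smooth positive density on $SO(d)$. The position $\mathsf R\gamma_t^\alpha$ has a positive density $\rho_t^\alpha$ and a momentum density $j_t^\alpha$, which solve the continuity equation. Both are smooth in $x$, with spatial derivatives continuous in $(t,x)$.

Concentrate $\mathsf R$ near the identity, so that $\|\rho_0^\alpha-\nu_\alpha\|_{L^1}\le\eta$ and $\mathcal W_p(\rho_1^\alpha,\Gamma(\nu_\alpha))\le\eta$. Set
$$\rho_t=\sum_\alpha\psi_\alpha(\nu)\rho^\alpha_t,\qquad u(t,\cdot,\nu)=\rho_t^{-1}\sum_\alpha\psi_\alpha(\nu)j^\alpha_t.$$
This field satisfies Assumption 2.1, and its flow carries $\rho_0$ to $\rho_t$. It is a conditional expectation of the random velocity. Hence $|u|\le\pi$, and Jensen's inequality gives $\int|u|^p\rho_t\,d\omega\le(c(\nu)+\eta)^p$.

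Flows preserve the $L^1$ distance, so $\|\nu_t-\rho_t\|_{L^1}\le2\eta$. Together with the convexity of $\mathcal W_p^p$, this yields
$$\|\dot Y_t\|_{L^p(\nu)}^p\le(c(\nu)+\eta)^p+2\pi^p\eta,\qquad\mathcal W_p(\nu_1,\Gamma(\nu))\le2\eta+\pi(2\eta)^{1/p}.$$
For small $\eta$, (9) follows from (5), (7) and (8), applied with $\epsilon/2$. ■

### F. The need for the initial interval and for attention

*Proof of Proposition 3.3:* 1) By symmetry, $A_B[\omega](x)=\Lambda(|Bx|)Bx/|Bx|$, with value zero if $Bx=0$. Here $\Lambda$ is the logarithmic derivative of $s\mapsto\int e^{sy_1}d\omega(y)$, and it solves
$$\Lambda'=1-\Lambda^2-(d-1)\Lambda/s,\qquad s>0.$$

By [18], there is an o-minimal expansion of the real field in which every solution, on an open interval, of a scalar equation $\Lambda'=H(s,\Lambda)$ with $H$ semialgebraic and $C^1$ is definable. In such a structure, the sets of a definable family have a uniformly bounded number of connected components [19].

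Let $J$ generate the rotations of the $(x_1,x_2)$-plane. It follows that, for some $k$ independent of the parameters, the set $\{\langle F[\omega](x),Jx\rangle>0\}$ has at most $k$ components on each orbit of these rotations.

Take $u(x)=\operatorname{Re}\big((x_1+ix_2)^n\big)Jx$ with $n\ge4k$. On each nontrivial orbit, at least half of the $n$ periods of $u$ contain no boundary point of that set in their interior. On such a period, $|F[\omega]-u|\ge|u|$ holds either wherever $\langle u,Jx\rangle>0$ or wherever $\langle u,Jx\rangle<0$. Integrating gives $\|F[\omega]-u\|_{L^1(\omega)}\ge\frac14\|u\|_{L^1(\omega)}$.

2) Let $\mathcal E$ consist of the sets $\{\pm\langle f,e_i\rangle>s\}$, where $f=\mathbf P_x\mathcal N$ ranges over the admissible fields. Listing the activation patterns shows that each such set is a Boolean combination of a bounded number of polynomial inequalities of degree at most three.

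Put $\phi_n=n^{-1}\sin(nx_1)$ and $g_n=\nabla\phi_n=\cos(nx_1)\mathbf P_xe_1$. We claim that
$$\delta_n:=\sup\Big\{\Big|\int_Eg_n\,d\mu\Big|:E\in\mathcal E,\ \mathcal W_1(\mu,\omega)\le n^{-2}\Big\}\to0.$$

Take any admissible sequences $E_n$ and $\mu_n$. Since $\mathrm{Lip}(g_n)=O(n)$, the Riemann–Lebesgue lemma gives $g_n\mu_n\rightharpoonup0$. After passing to a subsequence, the Boolean formula is fixed, and each polynomial either vanishes identically on $\mathcal S$ or converges, after normalization, to one that does not.

Outside the closed $\omega$-null union of the limiting zero sets, $\mathbf 1_{E_n}$ converges locally uniformly to a locally constant function. For every continuous cutoff $0\le\psi\le1$ supported there, we get
$$\limsup_n\Big|\int_{E_n}g_n\,d\mu_n\Big|\le\int(1-\psi)\,d\omega.$$
The right side can be made arbitrarily small, which proves the claim.

Suppose that $\mathcal W_1(\mu,\omega)\le n^{-2}$ and $\|f\|_{L^p(\mu)}=1$. The layer-cake formula and Markov's inequality give
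$$\Big|\int\langle g_n,f\rangle\,d\mu\Big|\le2d\int_0^\infty\min\{\delta_n,s^{-p}\}\,ds=\frac{2dp}{p-1}\,\delta_n^{1-1/p}=:\alpha_n.$$
Also $\int|g_n|^2d\omega\to\frac12(1-\frac1d)\ge\frac13$. Fix $n$ with $\alpha_n<1/(8C)$ and $\int|g_n|^2d\omega>1/4$.

Let $\nu^*$ be the image of $\omega$ under the flow of $g_n$ for a small time $\eta\le1/(Cn^2)$. Then $\mathcal W_p(\omega,\nu^*)\le\eta$ and $\int\phi_n\,d(\nu^*-\omega)\ge\eta/4$. Set $\epsilon=\eta/8$.

If the assertion failed, then $\int_0^1\|f_t\|_{L^p(\mu_t)}dt<C\eta$, so $\mathcal W_1(\mu_t,\omega)\le n^{-2}$ for all $t$. Since $\phi_n$ is $1$-Lipschitz, we would obtain
$$\frac\eta8\le\int\phi_n\,d(\mu_1-\omega)=\int_0^1\!\!\int\langle g_n,f_t\rangle\,d\mu_t\,dt\le\alpha_nC\eta<\frac\eta8,$$
a contradiction. ■
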